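\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf A Short Convergence Proof for the Conditional}

\vspace{5pt}

{\Large \bf Gradient Method without Line-Search}

\vspace{15pt}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Konnov's convergence theorem for the conditional
gradient method with an adaptive step-size and no line-search, under the
original assumptions. A backward induction shows that the upper limit of the
function values is attained at a stationary limit point. This fact contains
both the non-convex and the pseudo-convex parts of the theorem. The induction
applies to arbitrary feasible descent directions, so it also covers the
inexact version of the method.
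\end{abstract}

\section{Introduction} \label{sc:1}

Consider the problem
\begin{equation} \label{eq:1.1}
 \min_{x \in D} \to f(x),
\end{equation}
in which a smooth function $f$ is minimized over a convex compact set
$D \subset \mathbb{R}^{n}$. We write $f^{*}$ for the minimal value and $D^{*}$
for the set of minimizers. The conditional gradient method, which goes back to
\cite{FW56,LP66}, minimizes the linear function
$\langle f'(x^{k}),\cdot\rangle$ over $D$ and then moves from $x^{k}$ towards
the point found.

Konnov \cite{Kon18b}, extending his note \cite{Kon18a}, proposed a step-size
rule for this method that needs one new value of $f$ per iteration and no
Lipschitz constant. Every step is accepted, and the Armijo inequality serves
only to decide how long the next step may be. His main convergence result
\cite[Theorem 1]{Kon18b} says that the iterates have a stationary limit point,
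and that $f(x^{k}) \to f^{*}$ if $f$ is pseudo-convex. The difficulty is that
the rule enforces neither monotonicity of $\{f(x^{k})\}$ nor divergence of the
series of step-sizes.

The proof in \cite{Kon18b} treats separately the runs with finitely many and
with infinitely many violations of the Armijo inequality. In each case it
passes to the limit along subsequences of iterates and of solutions of the
linear subproblem, using closedness of the set-valued solution mapping. The
pseudo-convex part takes a further limit argument, in which each iterate is
compared with the one following the latest violation. The same scheme is used
in \cite{Kon18c} for other direction mappings. A shorter argument is available
for a related gradient projection method \cite{TH22}, where Lipschitz
continuity of the gradient makes the number of violations finite. For the
conditional gradient method this number can be infinite even if $f$ is
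quadratic; see the end of Section \ref{sc:3}. We know of no earlier proof of
the full theorem that is simpler than the original one.

In this paper, we obtain both parts of the theorem from one slightly stronger
statement: {\em some stationary limit point $\bar x$ satisfies
$f(\bar x)=\limsup_{k} f(x^{k})$}. It is proved by one backward induction and
one passage to the limit. There is no division of the runs into two types, no
set-valued mapping, and no need to keep track of the latest violation. From
outside we use only the mean value theorem and the elementary properties of
continuous functions on a compact set.

The two properties of the step-sizes on which we rely are also used in
\cite{Kon18b}. The general idea of studying a non-monotone method by showing
that its values cannot cross a certain level upwards is classical; see e.g.\
\cite{Nur72}. Our contribution is the above statement and the resulting short
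proof. We give it in Sections \ref{sc:2} and \ref{sc:3}. In Section \ref{sc:4}
we deduce the convergence theorems for the two inexact methods
\cite[Theorems 2 and 4]{Kon18b}. The complexity estimate
\cite[Theorem 3]{Kon18b} concerns a different step-size rule under additional
assumptions and is not considered here.

\section{Assumptions and a basic inequality} \label{sc:2}

Our assumptions are those of \cite{Kon18b}.

\medskip
{\bf (H)} {\em The set $D \subset \mathbb{R}^{n}$ is nonempty, convex and
compact, and the function $f:\mathbb{R}^{n} \to \mathbb{R}$ is continuously
differentiable on $D$.}
\medskip

A point $x \in D$ is {\em stationary} for problem (\ref{eq:1.1}) if
\begin{equation} \label{eq:2.1}
 \langle f'(x), y-x \rangle \geq 0 \quad \forall y \in D,
\end{equation}
and $D^{0}$ stands for the set of such points. The function $f$ is
{\em pseudo-convex} on $D$ if $\langle f'(x), y-x \rangle \geq 0$ implies
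$f(y) \geq f(x)$ for all $x,y \in D$. For such a function, the inclusion
$D^{0} \subseteq D^{*}$ is immediate from the definitions.

The following uniform bound for the linearization error is standard; compare
\cite[Section 4]{MO19}.

\begin{lemma} \label{lm:2.1}
Suppose {\bf (H)} holds. For each $\varepsilon>0$ there is $\eta \in (0,1]$
such that
$$
 f(x+\lambda (y-x)) \leq f(x)+\lambda \langle f'(x), y-x \rangle
 +\lambda \varepsilon
 \quad \forall x,y \in D, \ \forall \lambda \in (0,\eta].
$$
\end{lemma}
{\bf Proof.} Let $\rho$ be the diameter of $D$. Since $f'$ is uniformly
continuous on $D$, there is $\eta \in (0,1]$ such that
$\rho \|f'(u)-f'(x)\| \leq \varepsilon$ for all $u,x \in D$ with
$\|u-x\| \leq \eta\rho$. By the mean value theorem,
$f(x+\lambda (y-x))-f(x)=\lambda \langle f'(u), y-x \rangle$ for one of these
points $u$, and the inequality follows. \QED

\section{Convergence of the method without line-search} \label{sc:3}

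The method of \cite[Section 3]{Kon18b} can be written as follows.

\medskip
\noindent {\bf Method (CGMS).}

{\em Step 0:} Fix $x^{0} \in D$, $\beta \in (0,1)$, numbers
$\tau_{l} \in (0,1)$ with $\tau_{l} \to 0$, and
$\lambda_{0} \in (0,\tau_{0}]$. Put $k=l=0$.

{\em Step 1:} Let $y^{k}$ minimize $\langle f'(x^{k}),\cdot\rangle$ over $D$,
and put $g_{k}=\langle f'(x^{k}), x^{k}-y^{k}\rangle$. Stop if $g_{k}=0$.

{\em Step 2:} Put $x^{k+1}=x^{k}+\lambda_{k}(y^{k}-x^{k})$. If
\begin{equation} \label{eq:3.1}
 f(x^{k+1}) \leq f(x^{k})-\beta \lambda_{k} g_{k},
\end{equation}
select any $\lambda_{k+1} \in [\lambda_{k},\tau_{l}]$. If not, select any
$\lambda_{k+1} \in (0,\min\{\lambda_{k},\tau_{l+1}\}]$ and increase $l$ by
one. Increase $k$ by one and return to Step 1.
\medskip

The bound $\tau_{l}<1$ serves only to keep the iterates in $D$. It is implicit
in \cite{Kon18b} for $l \geq 1$ and explicit in \cite{Kon18c}. If the method
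stops, then $x^{k} \in D^{0}$, so only infinite runs need to be studied.

Call iteration $k$ {\em successful} if (\ref{eq:3.1}) holds. We need two
properties of Step 2.

\begin{description}
\item[\rm (A)] If iteration $k$ is successful, then
$\lambda_{k+1} \geq \lambda_{k}$.
\item[\rm (B)] For each $\eta>0$, only finitely many unsuccessful iterations
have $\lambda_{k}>\eta$.
\end{description}
Property (A) is part of the rule. Property (B) holds because
$\lambda_{k} \leq \tau_{l}$ for the current value of $l$, each unsuccessful
iteration increases $l$, and $\tau_{l} \to 0$.

The next proposition does not require $y^{k}$ to be a minimizer.

\begin{proposition} \label{pro:3.1}
Suppose {\bf (H)} holds. Let an infinite sequence $\{x^{k}\}$ be produced by
Steps 0 and 2 from any points $y^{k} \in D$ such that
$g_{k}=\langle f'(x^{k}), x^{k}-y^{k}\rangle \geq 0$, and let
$F=\limsup_{k \to \infty} f(x^{k})$. Then, for each $\delta>0$, infinitely
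many indices $k$ satisfy
\begin{equation} \label{eq:3.2}
 f(x^{k})>F-2\delta \quad \mbox{and} \quad g_{k}<\delta .
\end{equation}
\end{proposition}
{\bf Proof.} Suppose this is false for some $\delta>0$, and take $\eta$ from
Lemma \ref{lm:2.1} with $\varepsilon=(1-\beta)\delta$. Using (B), choose $N$
so that no $k \geq N$ satisfies (\ref{eq:3.2}) and each iteration $k \geq N$
with $\lambda_{k}>\eta$ is successful. We claim that, for $k \geq N$,
\begin{equation} \label{eq:3.3}
 f(x^{k+1})>F-\delta \ \Longrightarrow \ k \mbox{ is successful and }
 f(x^{k})>F-\delta .
\end{equation}
A successful iteration does not increase $f$, so it suffices to verify
(\ref{eq:3.1}), and we may assume that $\lambda_{k} \leq \eta$. Then
Lemma \ref{lm:2.1} gives
\begin{equation} \label{eq:3.4}
 f(x^{k+1}) \leq f(x^{k})-\lambda_{k}g_{k}+(1-\beta)\lambda_{k}\delta .
\end{equation}
In particular, $f(x^{k}) \geq f(x^{k+1})-\delta>F-2\delta$, and hence
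$g_{k} \geq \delta$ by the choice of $N$. Replacing $\delta$ with $g_{k}$ in
(\ref{eq:3.4}) yields (\ref{eq:3.1}), which proves the claim.

By the definition of $F$, the premise of (\ref{eq:3.3}) holds for arbitrarily
large $k$. By backward induction, every iteration $k \geq N$ is therefore
successful and has $f(x^{k})>F-\delta$. It follows that
$\lambda_{k} \geq \lambda_{N}$ by (A), and $g_{k} \geq \delta$ by the choice
of $N$. Thus $f(x^{k+1}) \leq f(x^{k})-\beta\lambda_{N}\delta$ for all
$k \geq N$, which is impossible since $f$ is bounded on $D$. \QED

We can now prove \cite[Theorem 1]{Kon18b}. The equality in assertion (i) is an
addition to the original statement.

\begin{theorem} \label{thm:3.1}
Suppose {\bf (H)} holds and (CGMS) generates an infinite sequence $\{x^{k}\}$.
Then:

(i) Some limit point $\bar x$ of $\{x^{k}\}$ lies in $D^{0}$ and satisfies
$f(\bar x)=\limsup_{k \to \infty} f(x^{k})$.

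(ii) For pseudo-convex $f$, we have $f(x^{k}) \to f^{*}$, and every limit
point of $\{x^{k}\}$ lies in $D^{*}$.
\end{theorem}
{\bf Proof.} Proposition \ref{pro:3.1} with $\delta=1/s$, $s=1,2,\ldots$, and
the choice of $y^{k}$ in Step 1 give indices $k_{1}<k_{2}<\ldots$ such that
$$
 f(x^{k_{s}})>F-2/s \quad \mbox{and} \quad
 \langle f'(x^{k_{s}}), x^{k_{s}}-y \rangle \leq g_{k_{s}}<1/s
 \quad \forall y \in D .
$$
Let $\bar x$ be a limit point of $\{x^{k_{s}}\}$ in the compact set $D$. By
continuity, $\bar x$ satisfies (\ref{eq:2.1}) and $f(\bar x) \geq F$. Since
$F$ is the upper limit, $f(\bar x)=F$, and (i) is proved.

If $f$ is pseudo-convex, then $\bar x \in D^{*}$, so that $F=f^{*}$. As
$f(x^{k}) \geq f^{*}$ for all $k$, we get $f(x^{k}) \to f^{*}$. By continuity,
$f$ equals $f^{*}$ at every limit point. \QED

Let us note that the unsuccessful iterations need not cease, so the argument
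of \cite{TH22} cannot replace Proposition \ref{pro:3.1}. Take $D=[-1,1]$ and
$f(x)=x^{2}/2$. If $x^{0}$ is irrational and the step-sizes are rational, then
all the iterates are irrational and the method does not stop. Inequality
(\ref{eq:3.1}) becomes $\lambda_{k}(1+|x^{k}|) \leq 2(1-\beta)|x^{k}|$. Since
$x^{k} \to 0$ by Theorem \ref{thm:3.1}, property (A) shows that it cannot hold
for all large $k$.

\section{Convergence of the inexact versions} \label{sc:4}

The inexact methods of \cite[Sections 4 and 5]{Kon18b} work in stages and
accept any direction whose slope passes the current threshold. They differ
only in the step-size, so we describe them together.

\medskip
\noindent {\bf Methods (CGMI) and (CGMIS).}

{\em Initialization:} Fix $w^{0} \in D$, $\beta,\theta \in (0,1)$, and numbers
$\delta_{p}>0$ with $\delta_{p} \to 0$. Put $p=1$.

{\em Step 0:} Begin stage $p$ with $k=0$ and $x^{0}=w^{p-1}$. In (CGMIS), also
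put $l=0$ and select $\{\tau_{l}\}$ and $\lambda_{0}$ as in (CGMS); they may
depend on $p$.

{\em Step 1:} Look for $y^{k} \in D$ with
$g_{k}=\langle f'(x^{k}), x^{k}-y^{k}\rangle \geq \delta_{p}$. If no such
point exists, put $w^{p}=x^{k}$, increase $p$ by one and return to Step 0.

{\em Step 2:} Put $x^{k+1}=x^{k}+\lambda_{k}(y^{k}-x^{k})$. In (CGMI),
$\lambda_{k}$ is the largest of the numbers $1,\theta,\theta^{2},\ldots$ for
which (\ref{eq:3.1}) holds. In (CGMIS), $\lambda_{k}$ is already known, and
the step-size and $l$ are then updated as in (CGMS). Increase $k$ by one and
return to Step 1.
\medskip

\begin{theorem} \label{thm:4.1}
Suppose {\bf (H)} holds. Then, for both (CGMI) and (CGMIS):

(i) Every stage ends after finitely many iterations.

(ii) The set of limit points of $\{w^{p}\}$ is nonempty and lies in $D^{0}$.

(iii) For pseudo-convex $f$, this set lies in $D^{*}$, and
$f(w^{p}) \to f^{*}$.
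\end{theorem}
{\bf Proof.} Throughout stage $p$ we have $g_{k} \geq \delta_{p}$. An infinite
stage of (CGMIS) would thus contradict Proposition \ref{pro:3.1} with
$\delta=\delta_{p}$. For (CGMI), Lemma \ref{lm:2.1} with
$\varepsilon=(1-\beta)\delta_{p}$ shows that every step-size in $(0,\eta]$
satisfies (\ref{eq:3.1}). Hence $\lambda_{k}$ is well defined,
$\lambda_{k} \geq \theta\eta$, and each iteration of the stage reduces $f$ by
at least $\beta\theta\eta\delta_{p}$. Since $f$ is bounded on $D$, this
proves (i).

By Step 1, $\langle f'(w^{p}), w^{p}-y \rangle<\delta_{p}$ for all $y \in D$
and $p \geq 1$. Limit points of $\{w^{p}\}$ exist by compactness, and they
satisfy (\ref{eq:2.1}) by continuity, which is (ii). If $f$ is pseudo-convex,
they lie in $D^{*}$. Then, by compactness again, $f^{*}$ is the only limit
point of the bounded sequence $\{f(w^{p})\}$, which gives (iii). \QED

\end{document}
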